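\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Pp}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\Nn}{\mathcal N}
\newcommand{\Mm}{\mathcal M}
\newcommand{\Ee}{\mathcal E}
\newcommand{\Ll}{\mathcal L}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm i}
\newcommand{\norm}[1]{\lVert#1\rVert}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
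\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{\textbf{The exact effective sample size of spatial semi-functional regression, and point-impact inference under arbitrary spatial dependence}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many independent observations a spatial functional regression sample is worth. The covariates are $N$ Gaussian curves with a separable covariance whose spatial factor $R$ is arbitrary. The response contains a functional slope, any number of point impacts, a nuisance surface and errors. Surface and errors need only be independent of the curves and bounded in mean square. The answer is $n=(\tr R^{1/2})^2/N$. An explicit transformation turns the data into $(1-\eps)n$ independent pairs with Gaussian errors and no nuisance surface, up to a total variation error that vanishes as $n\to\infty$. Conversely, under a least favourable error law, the spatial data can be simulated from $(1+\eps)n$ such pairs and curves without responses. Minimax risks therefore transfer in both directions, for every bounded loss. For rough curves the transformation needs no knowledge of the spatial or temporal covariance. It follows that point impacts can be consistently detected if and only if $n\to\infty$. Their number is then consistently estimable, and their locations are estimable at the optimal rate. No mixing condition, spatial smoothing or long-run covariance is involved. We compute $n$ for all stationary lattice fields and for Mat\'ern fields on a fixed domain.
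\end{abstract}

\noindent\textbf{Keywords:} Effective sample size, Comparison of experiments, Points of impact, Arbitrary spatial dependence, Infill asymptotics.

\section{Introduction}

\noindent Most of the theory of regression on a random curve concerns independent observations \citep{ramsay}. This is true in particular of the point-impact model, in which the response depends on the values of the curve at a few unknown instants. \citet{mckeague} showed that a rough covariate allows such an instant to be located very precisely. \citet{kps} added an integral term and estimated the number of impacts. Nonparametric links and tests were studied by \citet{poss} and \citet{shirvani}.

\noindent Curves recorded at geographical sites are dependent. The usual remedy is to impose a mixing condition and to prove each result anew \citep{bouka23,bouka24,dettehu}. \citet{source} take this route for point impacts. They consider the spatial semi-functional model
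\begin{equation}\label{eq:model}
Y_i=\int_0^1\Psi(t)X_i(t)\,dt+\sum_{\ell=1}^A\eta_\ell X_i(\tau_\ell)+r(s_i)+\xi_i,\qquad i=1,\dots,N,
\end{equation}
with sites $s_i$, an unknown slope $\Psi$, unknown impact locations $\tau_\ell$, a nuisance surface $r$ and errors $\xi_i$. The hypotheses of interest are
\begin{equation}\label{eq:hyp}
H_0:\text{ there is no point impact}\qquad\text{versus}\qquad H_1:\text{ there is at least one}.
\end{equation}
Their test is normalized by a long-run covariance matrix. It requires polynomial mixing on a growing lattice and a smooth surface, and the consistency of the estimated number and locations of impacts is among its assumptions. They leave two problems open: estimating this number and these locations, and calibrating the test for general spatial configurations. The obstacles are real. Stations that fill a fixed region do not mix, and tests studentized by long-run covariance estimates can break down in size or power over broad classes of dependence \citep{pp}.

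\noindent A more basic question lies behind both problems. If nothing is assumed about the dependence of the errors or the shape of the surface, how many independent observations is the sample \eqref{eq:model} worth? We answer it exactly for Gaussian curves with $\Cov(X_i(t),X_j(u))=R_{ij}\Gamma(t,u)$, where $R$ is any positive semidefinite matrix of trace $N$. The answer is
\[
n=\frac{(\tr R^{1/2})^2}{N}.
\]
Theorem~\ref{thm:forward} converts the spatial data into $(1-\eps)n$ independent observations of the same regression, with Gaussian errors and without the surface. Theorem~\ref{thm:converse} shows that, for errors with covariance proportional to $R^{1/2}$, the spatial data say no more about the regression than $(1+\eps)n$ such observations. Both results are finite-sample bounds in total variation, and they depend on $N$ and $R$ only through $n$.

\noindent Every test, estimator or confidence set built for independent Gaussian data thus becomes valid under arbitrary spatial dependence, and every minimax lower bound carries over as well. For point impacts this settles the two problems above, within our class of covariates, under the necessary and sufficient condition $n\to\infty$. The condition covers long-memory and non-ergodic lattice fields. On a fixed domain of $\R^d$ it holds for Mat\'ern smoothness $\nu$ exactly when $\nu\le d/2$.

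\noindent Effective sample sizes have a long history in spatial statistics. Those of \citet{griffith} and \citet{vallejos}, and the recent functional version of \citet{alegria}, are modelled on the estimation of a mean. That of \citet{clifford} matches the variance of a correlation coefficient and involves the covariances of both variables. Ours concerns all decision problems about the regression at once. In the sense of Le Cam, \citet{meister} proved that functional linear regression with independent data, Gaussian errors and a smooth slope is equivalent to a white noise model. \citet{sh} and \citet{dettekroll} obtained equivalences for nonparametric regression with specified Gaussian dependence. On a fixed domain, \citet{datta} characterized, apart from a boundary case, when a scalar slope between two Gaussian fields is consistently estimable. They allow the disturbance to be correlated with the covariate, which we do not. We know of no earlier result that identifies an equivalent sample size when the dependence is unrestricted.

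\noindent Several ingredients come from elsewhere. That a random covariate of known law can protect against unknown error dependence is familiar from \citet{lapidoth} and \citet{barrios}. The squared trace of a matrix square root occurs in a bound of \citet{limiklau} for private query answering. Localization by a preliminary estimator follows \citet{nussbaum}. Random rotations and the reversed form of a Gaussian regression appear in the reductions of \citet{brennan}. Reading a covariance from quadratic variations goes back to \citet{baxter}.

\noindent Section~\ref{sec:method} describes the transformation and the resulting test. Section~\ref{sec:results} contains the assumptions and main results. Section~\ref{sec:designs} evaluates $n$ for the standard sampling designs, and Section~\ref{sec:conclusion} concludes. The proofs are in Appendix~\ref{sec:proofs}.

\section{Reduction and testing methodology}\label{sec:method}

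\subsection{Spatial sample and functional notation}

For a finite signed measure $\mu$ on $[0,1]$ and $x\in C[0,1]$, write $\mu(x)=\int x\,d\mu$. With $\mu=\Psi(t)\,dt+\sum_\ell\eta_\ell\delta_{\tau_\ell}$ and $e_i=r(s_i)+\xi_i$, model \eqref{eq:model} becomes
\begin{equation}\label{eq:model2}
Y_i=\mu(X_i)+e_i,\qquad i=1,\dots,N.
\end{equation}
We call $e=(e_1,\dots,e_N)^\top$ the disturbance, and we stack the curves and responses in the same way as $X$ and $Y$. The parameter $\mu$ ranges over the set $\Mm_M$ of all signed measures of total variation at most $M$. Thus the slope need not be smooth, and the impacts may be arbitrarily many and arbitrarily close.

Throughout, $G$ is a centred Gaussian process with continuous paths and covariance $\Gamma$. For a signed measure $\theta$ put $\norm{\theta}_\Gamma^2=\E\,\theta(G)^2$ and $(\Gamma\theta)(t)=\E[G(t)\theta(G)]$. The symbol $\norm{\cdot}$ is the Euclidean norm, $\Ll(\cdot)$ denotes a law, and $\TV(P,Q)=\sup_B|P(B)-Q(B)|$. Our benchmark is the law $Q_{\mu,\sigma}^m$ of $m$ independent copies of
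\[
\bigl(G,\ \mu(G)+\sigma g\bigr),\qquad g\sim\Nn(0,1)\text{ independent of }G.
\]

\begin{definition}[Effective sample size]
For a positive semidefinite $N\times N$ matrix $R$ with $\tr R=N$, put $n=n(R)=(\tr R^{1/2})^2/N$.
\end{definition}

One has $1\le n\le N$, with $n=N$ only for $R=I_N$ and $n=1$ only for matrices of rank one.

\subsection{Canonical coordinates}

Let $\rho_1\ge\dots\ge\rho_K>0$ be the nonzero eigenvalues of $R$, with orthonormal eigenvectors $u_j$. For rough curves, $R$ can be computed from the data (Lemma~\ref{lem:R}). Define
\[
G_j=\frac{u_j^\top X}{\sqrt{\rho_j}},\qquad y_j=\frac{u_j^\top Y}{\sqrt N},\qquad a_j=\sqrt{\frac{\rho_j}N},\qquad b_j=\frac{u_j^\top e}{\sqrt N}.
\]
The $G_j$ are independent copies of $G$. If $\norm e^2\le N\sigma^2$, then
\begin{equation}\label{eq:canon}
y_j=a_j\,\mu(G_j)+b_j,\qquad \sum_{j=1}^Ka_j^2=1,\qquad \sum_{j=1}^Ka_j=\sqrt n,\qquad \norm b\le\sigma .
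\end{equation}

These coordinates show where $n$ comes from. The curve
\[
\sum_jy_jG_j=N^{-1/2}\,Y^\top R^{-1/2}X,
\]
with the inverse taken on the range of $R$, has mean $\sqrt n\,\Gamma\mu$. When $\mu=0$, its conditional law given $e$ is that of $\norm b\,G$. It depends on the disturbance only through a norm. By contrast, the ordinary score $Y^\top X$ is sensitive to a disturbance along $u_1$, and the fully whitened score $Y^\top R^{-1}X$ to one along $u_K$.

Fix $\eps\in(0,1/2]$ and put
\[
\gamma=\eps/10,\qquad m=\lfloor(1-\eps)n\rfloor,\qquad\bar\sigma=(1+\gamma)\sigma .
\]
The three steps below are defined for $n\ge9/\gamma^2$. For smaller $n$ the output is arbitrary.

\subsection{Preliminary estimation}\label{sec:pilot}

Let $J_0=\{1,\dots,j_0\}$ be the shortest initial segment with $S_0:=\sum_{j\in J_0}a_j\ge\gamma\sqrt n$. Consider the weighted least squares criterion
\begin{equation}\label{eq:crit}
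\Lambda(\mu')=\sum_{j\in J_0}\bigl\{a_j\,\mu'(G_j)^2-2y_j\,\mu'(G_j)\bigr\},\qquad\mu'\in\Mm_M .
\end{equation}
It is weak$^*$ continuous. Let $\widehat\mu$ be the first element of a fixed weak$^*$ dense sequence in $\Mm_M$ for which $\Lambda(\widehat\mu)\le\inf\Lambda+\sigma^2/S_0$.

\subsection{Residualized score curve}

Set the indices $j_0+1$ and $j_0+2$ aside, and put
\[
J=\{j_0+3,\dots,K\},\qquad q=|J|,\qquad S=\sum_{j\in J}a_j,\qquad \bar G=(G_{j_0+2},\dots,G_K)^\top .
\]
Form the residuals $w_j=y_j-a_j\widehat\mu(G_j)$, $j\in J$, and complete them to a unit vector
\[
v=\frac1{\bar\sigma}\Bigl(\sqrt{\bar\sigma^2-\norm w^2},\ w\Bigr)\in\R^{q+1}.
\]
If $\norm w>\bar\sigma$, take $v=(1,0,\dots,0)$ instead. The residualized score curve is $v^\top\bar G$. Draw orthonormal vectors $v_2,\dots,v_m$ uniformly at random in $v^\perp$, and put $T_l=v_l^\top\bar G$ for $2\le l\le m$.

\subsection{The independent sample}\label{sec:output}

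Draw $Z\sim\Nn(0,\sigma^2I_m)$ independently of everything else, and set
\[
c=\min\Bigl\{1-\gamma,\ \frac{\bar\sigma\norm Z}{\sigma^2S}\Bigr\},\qquad T_1=c\,v^\top\bar G+\sqrt{1-c^2}\;G_{j_0+1}.
\]
Let $O=O(Z)$ be an orthogonal $m\times m$ matrix with first column $Z/\norm Z$. The output is
\begin{equation}\label{eq:output}
X_i^*=\sum_{l=1}^mO_{il}T_l,\qquad Y_i^*=\widehat\mu(X_i^*)+Z_i,\qquad i=1,\dots,m.
\end{equation}
In words, the new residuals $Z_i$ are drawn first. The observed curves are then recombined so as to have the right correlation with them. The covariance $\Gamma$ is never used.

\subsection{Test statistic}\label{sec:test}

Apply the algorithm of \citet[Section~4]{kps} to \eqref{eq:output}. It ranks the separated peaks of the empirical covariance between $Y^*$ and $X^*(t)-\{X^*(t-h)+X^*(t+h)\}/2$. It retains them until the first one whose standardized height is below a cut-off. We take $h=1/\lceil\sqrt m\rceil$, a grid of mesh $h^{\lceil\log m\rceil}$, and the cut-off $2\{\widehat V\log(1/h)/m\}^{1/2}$, where $\widehat V$ is the sample variance of the $Y_i^*$. Denote the retained points by $\widehat\tau_1,\dots,\widehat\tau_{\widehat A}$. We reject $H_0$ when $\widehat A\ge1$.

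\section{Assumptions and main results}\label{sec:results}

\subsection{Assumptions}

\begin{assumption}[Functional covariates]\label{as:X}
The curves $X_1,\dots,X_N$ are jointly Gaussian and centred, with continuous paths, and $\Cov(X_i(t),X_j(u))=R_{ij}\Gamma(t,u)$. Here $\Gamma\not\equiv0$, and $R$ is positive semidefinite with $\tr R=N$.
\end{assumption}

\begin{assumption}[Disturbance]\label{as:e}
The vector $e$ is independent of $X$, and $N^{-1}\sum_ie_i^2\le\sigma^2$ almost surely.
\end{assumption}

Let $\Ee_\sigma$ be the set of laws of $e$ that satisfy this bound. We write $P_{\mu,\Pi}$ for the law of the data \eqref{eq:model2} when $e\sim\Pi$.

\begin{remark}
The condition $\tr R=N$ is a normalization. The surface may be discontinuous, and the errors may be non-centred, heteroscedastic and dependent in any way. If the bound on $e$ fails with probability $p$, conditioning on $e$ shows that $p$ is simply added to the error in Theorem~\ref{thm:forward}.
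\end{remark}

The last assumption is Assumption~1 of \citet{kps}. It is used to recover $R$ and to identify point impacts. The two theorems do not need it.

\begin{assumption}[Roughness]\label{as:rough}
For some $\kappa\in(0,2)$, $\Gamma(t,u)=H(t,u,|t-u|^\kappa)$, where $H$ is twice continuously differentiable on a neighbourhood of $[0,1]^3$ and $\sup_t\partial_3H(t,t,0)<0$.
\end{assumption}

Brownian motion and the Ornstein--Uhlenbeck process satisfy it with $\kappa=1$. The Gaussian covariates simulated by \citet{source} are a discretized separable Ornstein--Uhlenbeck field. Their theory allows non-Gaussian mixing fields, so neither set of assumptions contains the other. We use none of their results.

Our bounds are expressed through
\[
\omega_0^2=\E\norm G_\infty^2,\qquad \omega_k^2=\E\sup_{|t-u|\le1/k}|G(t)-G(u)|^2\quad(k\ge1),
\]
and
\begin{equation}\label{eq:Delta}
\Delta_n(x)=\min_{k\ge1}\Bigl\{\frac k{\sqrt n}+x(1+x\omega_0)\,\omega_k\Bigr\}.
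\end{equation}
By Fernique's theorem and dominated convergence, $\omega_0<\infty$ and $\omega_k\to0$. Hence $\Delta_n(x)\to0$ as $n\to\infty$, for every $x$ and every continuous Gaussian process. Under Assumption~\ref{as:rough}, Dudley's entropy bound gives $\omega_k=O(k^{-\kappa/2}\sqrt{\log 2k})$, so that
\begin{equation}\label{eq:Deltarate}
\Delta_n(x)=O\bigl((1+x)^2\,n^{-\kappa/(2\kappa+4)}\sqrt{\log n}\bigr).
\end{equation}

\subsection{Recovery of the spatial covariance and rate of the preliminary estimator}

\begin{lemma}[The spatial covariance is observable]\label{lem:R}
Let Assumptions~\ref{as:X} and~\ref{as:rough} hold, and put $D_l=X(l/p)-X((l-1)/p)\in\R^N$. For every fixed $N$, as $p\to\infty$ along powers of two,
\[
\frac{N\sum_{l=1}^pD_lD_l^\top}{\sum_{l=1}^p\norm{D_l}^2}\longrightarrow R\qquad\text{almost surely.}
\]
\end{lemma}

\begin{lemma}[Rate of the preliminary estimator]\label{lem:pilot}
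Let $J_0$ be any finite set, and let $y_j=a_j\mu(G_j)+b_j$ for $j\in J_0$. Suppose that $\mu\in\Mm_M$, that the $G_j$ are independent copies of $G$, that $a_j>0$ with $\sum a_j^2\le1$, and that $b$ is independent of the curves with $\E\norm b^2\le\sigma^2$. Put $S_0=\sum a_j$. If $\widehat\mu\in\Mm_M$ minimizes \eqref{eq:crit} up to $\sigma^2/S_0$, then, for an absolute constant $C$,
\[
\E\min\bigl\{1,\ S_0\norm{\widehat\mu-\mu}_\Gamma^2/\sigma^2\bigr\}\le C\,\Delta_{S_0^2}(M/\sigma).
\]
\end{lemma}

\subsection{Main results}

In the following statements $C_\eps$ depends on $\eps$ alone.

\begin{theorem}[Reduction to an independent sample]\label{thm:forward}
Under Assumptions~\ref{as:X} and~\ref{as:e}, the $m=\lfloor(1-\eps)n\rfloor$ pairs \eqref{eq:output} satisfy
\[
\sup_{\mu\in\Mm_M}\ \sup_{\Pi\in\Ee_\sigma}\ \TV\Bigl(\Ll\bigl((X_i^*,Y_i^*)_{i\le m}\bigr),\ Q^m_{\mu,\sigma}\Bigr)\le C_\eps\,\Delta_n(M/\sigma).
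\]
The transformation depends only on $(R,M,\sigma,\eps)$. Under Assumption~\ref{as:rough} it can be carried out without knowing $R$.
\end{theorem}

For $0<s<1$, let $\Pi_s\in\Ee_\sigma$ be the law
\[
\Nn\Bigl(0,\ s^2\sigma^2N\,\frac{R^{1/2}}{\tr R^{1/2}}\Bigr)\quad\text{conditioned on }\norm e^2\le N\sigma^2 .
\]

\begin{theorem}[Least favourable disturbance]\label{thm:converse}
Let Assumption~\ref{as:X} hold, with $e$ independent of $X$.
\begin{itemize}
\item[(i)] Consider a sample from $Q_{\mu,\sigma}^{\lceil(1+\eps)n\rceil}$ together with $N$ further independent copies of $G$. There is a randomized transformation of these data, depending only on $(R,M,\sigma,\eps)$, whose output has a law within $C_\eps\Delta_n(M/\sigma)$ of $P_{\mu,\Pi_{1-\gamma}}$ in total variation, for every $\mu\in\Mm_M$.
\item[(ii)] For all signed measures $\mu$ and $\mu'$,
\[
\TV\bigl(P_{\mu,\Pi_{1/4}},P_{\mu',\Pi_{1/4}}\bigr)\le\frac18+\frac{2\sqrt n}\sigma\,\norm{\mu-\mu'}_\Gamma .
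\]
\end{itemize}
\end{theorem}

The extra curves in (i) have no responses, so their law does not involve $\mu$. They can be simulated when $\Gamma$ is known.

Now fix a set $\Theta\subset\Mm_M$ and a loss function of $\mu$ and the decision, with values in $[0,1]$. Both may depend on $N$. Let $\mathcal R^{\rm sp}$ be the minimax risk of randomized procedures in model \eqref{eq:model2}, the maximum being over $\mu\in\Theta$ and $\Pi\in\Ee_\sigma$. Let $\mathcal R^{\rm iid}_m$ be the minimax risk for $\{Q^m_{\mu,\sigma}:\mu\in\Theta\}$.

\begin{corollary}[Exactness of the effective sample size]\label{cor:minimax}
Let Assumption~\ref{as:X} hold, with $R$ and $\Gamma$ given.
\begin{itemize}
\item[(i)] For every such $\Theta$ and loss,
\[
\mathcal R^{\rm iid}_{\lceil(1+\eps)n\rceil}-C_\eps\Delta_n(M/\sigma)\ \le\ \mathcal R^{\rm sp}\ \le\ \mathcal R^{\rm iid}_{\lfloor(1-\eps)n\rfloor}+C_\eps\Delta_n(M/\sigma).
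\]
\item[(ii)] Let $n\to\infty$ with $\Gamma,M,\sigma,\eps$ fixed. No randomized transformation of the spatial data has a law approaching $Q_{\mu,\sigma}^{\lceil(1+\eps)n\rceil}$ in total variation uniformly over $\Mm_M\times\Ee_\sigma$.
\end{itemize}
\end{corollary}

\begin{corollary}[Detection, number and location of point impacts]\label{cor:impact}
Let Assumptions~\ref{as:X}--\ref{as:rough} hold along an arbitrary sequence of matrices $R$, with $\Gamma,M,\sigma$ fixed.
\begin{itemize}
\item[(i)] Suppose that $n\to\infty$. Fix $\mu\in\Mm_M$ with a bounded slope and $A\ge0$ distinct impacts $\tau_\ell\in(0,1)$, $\eta_\ell\ne0$. Uniformly over $\Pi\in\Ee_\sigma$, the procedure of Section~\ref{sec:test} satisfies $\Pp(\widehat A=A)\to1$ and, if $A\ge1$,
\[
\max_{k\le\widehat A}\ \min_{\ell\le A}|\widehat\tau_k-\tau_\ell|=O_p(n^{-1/\kappa}).
\]
In particular, both error probabilities of the test of \eqref{eq:hyp} tend to zero. The procedure requires no knowledge of $R$, $\Gamma$, $\kappa$ or the sites.
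\item[(ii)] Suppose that $n\not\to\infty$. Then no test has size and type II error tending to zero, uniformly over $\Ee_\sigma$, for every fixed alternative. This holds even if $\Psi=0$ and $R$, $\Gamma$ and the possible impact location are known.
\item[(iii)] The location rate is optimal. Let $\Psi=0$ and $A=1$, and fix $\eta_1\ne0$ and $\tau\in(0,1)$. There is $c_0>0$ such that, for every $R$ and every estimator $\widetilde\tau$,
\[
\max_{\tau_1\in\{\tau,\ \tau+2c_0n^{-1/\kappa}\}}\ \sup_{\Pi\in\Ee_\sigma}\ \Pp\bigl(|\widetilde\tau-\tau_1|\ge c_0n^{-1/\kappa}\bigr)\ge3/8 .
\]
\end{itemize}
\end{corollary}

The choice of test in Section~\ref{sec:test} is incidental. Any test of level $\alpha$ for independent Gaussian data has level at most $\alpha+C_\eps\Delta_n(M/\sigma)$ when applied to \eqref{eq:output}.

\subsection{Unknown constants and non-separable covariates}

By \eqref{eq:Deltarate}, one may take $M=\log n$ for rough curves. The next result removes the need to know $\sigma$. It also allows the method to benefit when the disturbance is milder than the worst case. For a nonrandom matrix $W$, the data $(WX,WY)$ again follow \eqref{eq:model2}, with spatial factor $WRW^\top$ and disturbance $We$.

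\begin{proposition}[Unknown noise level and choice of weights]\label{prop:adapt}
Let Assumption~\ref{as:X} hold, let $\mu\in\Mm_M$, and let $e$ be independent of $X$. Let $W_1,\dots,W_L$ be a fixed number of $N\times N$ matrices with $\tr(W_lRW_l^\top)=N$. Put $n_l=n(W_lRW_l^\top)$ and $\sigma_l=\norm{W_le}/\sqrt N$, and suppose that $\Delta_{n_l}(M)\to0$ and $\sigma_l=O_p(1)$ for each $l$.

Then there is a randomized statistic $(\widehat l,\widehat\sigma)$ that equals, with probability tending to one, a random pair $(l_*,\sigma_*)$ independent of $X$ with
\[
\frac{n_{l_*}}{\sigma_*^2}\ge\max_{l\le L}\frac{n_l}{(\sigma_l+2\eps)^2}.
\]
Apply Sections~\ref{sec:pilot}--\ref{sec:output} to $(W_{\widehat l}X,W_{\widehat l}Y)$ with noise level $\widehat\sigma$. The joint law of $(\widehat l,\widehat\sigma)$ and the output is within $o(1)$ in total variation of the joint law of $(l_*,\sigma_*)$ and a sample with conditional law $Q_{\mu,\sigma_*}^{\lfloor(1-\eps)n_{l_*}\rfloor}$.
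\end{proposition}

\begin{remark}
For a working error covariance $V$, take $W_l\propto R^{1/2}V^{-1}$. Then
\[
n_l/\sigma_l^2=(\tr V^{-1}R)^2\big/\,e^\top V^{-1}RV^{-1}e .
\]
If $\E ee^\top=V$, the denominator has mean $\tr V^{-1}R$. When it concentrates, the ratio is close to $\tr V^{-1}R$, the information of generalized least squares. Including $I_N$ in the list keeps the guarantee of Theorem~\ref{thm:forward}, up to the slack $2\eps$, when every working model is wrong.
\end{remark}

\begin{remark}[Some structure such as separability is needed]\label{rem:sep}
Let $X$ be any centred Gaussian field with known covariance, and let $R_\theta$ be the covariance matrix of $(\theta(X_i))_{i\le N}$. In the submodel $\mu=t\theta$, the pairs $(\theta(X_i),Y_i)$ are sufficient. They form a model with constant curves, which is separable. Our theorems then give the information $(\tr R_\theta^{1/2})^2/(N\sigma^2)$ for $t$.

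Now let $X_i=g_i\phi_1$ at half of the sites and $X_i=g_i\phi_2$ at the others, with independent standard normal $g_i$ and linearly independent functions $\phi_1,\phi_2$. The information is proportional to $(|\theta(\phi_1)|+|\theta(\phi_2)|)^2$. This is not a quadratic form in $\theta$, whereas the information $m\norm\theta_\Gamma^2/\sigma^2$ of an independent sample always is. So no single equivalent sample size exists for general non-separable fields.
\end{remark}

For testing \eqref{eq:hyp} with covariates of Brownian roughness, the square-root weighting works without separability, and the curves need only be conditionally Gaussian.

\begin{proposition}[Time-varying spatial covariance]\label{prop:nonsep}
Let $X(t)=\int_0^t\Sigma(u)^{1/2}dB(u)$, where $B$ is a standard Brownian motion in $\R^N$ independent of $(\Sigma,e)$. The matrix function $\Sigma$ is continuous and positive definite. It may be random and may depend on $e$. Suppose that $\mu\in\Mm_M$, that $\norm e^2\le N\sigma^2$, and that $\tr\Sigma(u)\le N$ and $(\tr\Sigma(u)^{1/2})^2/N\ge n_-$ for all $u$. For $I_l=((l-1)/k,l/k]$ put
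\[
\widehat\psi_l=k\,Y^\top\!\int_{I_l}\frac{\Sigma(u)^{-1/2}\,dX(u)}{\tr\Sigma(u)^{1/2}},\qquad \psi_l=k\int_{I_l}\mu([u,1])\,du .
\]
There is an absolute constant $C$ such that, with probability at least $1-\alpha$,
\[
\max_{l\le k}|\widehat\psi_l-\psi_l|\le t_\alpha:=C(\sigma+M)\sqrt{k/n_-}\,\log(2k/\alpha).
\]
Consequently, if $\norm\Psi_\infty\le L$, rejecting $H_0$ when $\max_{1<l<k}|\widehat\psi_{l+1}-\widehat\psi_{l-1}|>2L/k+2t_\alpha$ has level at most $\alpha$ for every $N$. The test is consistent against fixed interior impacts if $k\to\infty$ and $k\log^2k/n_-\to0$.
\end{proposition}

The $\widehat\psi_l$ are statistics, since $\Sigma$ is the derivative of the quadratic covariation of $X$.

\section{Application to lattice and fixed-domain designs}\label{sec:designs}

We evaluate $n$ in the two standard regimes. Below, $d\lambda$ is the uniform probability measure on the torus $[-\pi,\pi]^d$.

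\begin{proposition}[Effective sample size of standard designs]\label{prop:designs}
\leavevmode
\begin{itemize}
\item[(i)] Let the sites form a rectangle of $\mathbb Z^d$, and let $R_{\bm{ij}}=\int e^{\ii\langle\lambda,\bm i-\bm j\rangle}dF(\lambda)$ for a symmetric probability measure $F$ on the torus. Let $f$ be the density of the absolutely continuous part of $F$. Then $n/N\ge(\int\sqrt f\,d\lambda)^2$ for every rectangle, and
\[
\frac nN\longrightarrow\Bigl(\int\sqrt f\,d\lambda\Bigr)^2
\]
as all sides tend to infinity.
\item[(ii)] Let the sites be $\bm i/(k+1)$ for $\bm i\in\{1,\dots,k\}^d$. Let $R$ come from a fixed stationary correlation function on $\R^d$ whose spectral density lies between two positive multiples of $(1+\norm x)^{-2\nu-d}$, $\nu>0$, as in the Mat\'ern family. Then
\[
n\asymp\begin{cases}N^{1-2\nu/d},&\nu<d/2,\\ (\log N)^2,&\nu=d/2,\\ 1,&\nu>d/2.\end{cases}
\]
\end{itemize}
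\end{proposition}

On a growing lattice, the fraction of the sample that survives is the squared Hellinger affinity between the spectrum of the covariates and the flat spectrum. It is positive unless $F$ is purely singular. Long memory and non-ergodicity therefore cost only a constant factor, and impacts are located at the rate $N^{-1/\kappa}$ of independent data.

On a fixed domain, Corollary~\ref{cor:impact} shows that point impacts are consistently detectable exactly when $\nu\le d/2$. Take Ornstein--Uhlenbeck curves at sites filling a square. With an exponential spatial correlation ($\nu=1/2$), $n\asymp\sqrt N$ and the optimal location rate is $N^{-1/2}$. With $\nu=1$ the rate is $(\log N)^{-2}$. For smoother fields, consistency is impossible without restricting the disturbance. The classical effective sample size $N^2/\sum_{i,j}R_{ij}$ of \citet{griffith}, to which that of \citet{alegria} reduces under separability, is bounded in all three cases.

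\section{Conclusion}\label{sec:conclusion}

For separable Gaussian covariates and an independent disturbance restricted only in mean square, a spatial functional regression sample is worth $(\tr R^{1/2})^2/N$ independent observations. The constant is exact, and one explicit transformation attains it for all decision problems about the regression. Point impacts can be detected, counted and located as soon as this number diverges.

The results have limits. The curves are assumed to be observed continuously and without noise, and we have not determined how fine a grid suffices to estimate $R$. The constants $C_\eps$ are not optimized, and we make no claim about very small networks. A trend in the covariates that is confounded with the nuisance surface is excluded. Finally, Remark~\ref{rem:sep} shows that a general theory for non-separable fields must replace the single number $n$ by a quantity that depends on the direction.

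\appendix
\section{Technical Proofs}\label{sec:proofs}

Dividing $Y$, $\mu$, $e$ and $M$ by $\sigma$, we assume $\sigma=1$ in the proofs of Lemma~\ref{lem:pilot} and of the two theorems. The constant $C$ may change at each occurrence. In the proofs of the theorems it depends only on $\eps$. Since $\Delta_n\ge n^{-1/2}$, Theorems~\ref{thm:forward} and~\ref{thm:converse}(i) are trivial for $n<9/\gamma^2$, so we assume $n\ge9/\gamma^2$ when proving them.

\subsection{Preliminary Lemmas}

Let $\theta$ be a signed measure and $\vartheta=\norm\theta_\Gamma$. Put $\theta_0=\theta/\vartheta$ if $\vartheta>0$. Otherwise let $\theta_0$ be any measure with $\norm{\theta_0}_\Gamma=1$. With $\phi=\Gamma\theta_0$ we have, almost surely,
\begin{equation}\label{eq:split}
G=x\phi+G^\perp,\qquad x=\theta_0(G)\sim\Nn(0,1),\qquad \theta(G)=\vartheta x,\qquad\Gamma\theta=\vartheta\phi ,
\end{equation}
where the centred Gaussian process $G^\perp$ is independent of $x$. For $g\sim\Nn(0,1)$ independent of $G$, define the forward and backward laws
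\[
\mathsf F_\theta=\Ll\bigl(G,\ \theta(G)+g\bigr),\qquad\mathsf B_\theta=\Ll\bigl(G+g\,\Gamma\theta,\ g\bigr).
\]

\begin{lemma}\label{lem:reverse}
For any finite family of signed measures $\theta_j$,
\[
\TV\Bigl(\bigotimes_j\mathsf F_{\theta_j},\ \bigotimes_j\mathsf B_{\theta_j}\Bigr)\le\frac12\Bigl(\sum_j\norm{\theta_j}_\Gamma^4\Bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}
Decompose the curve as in \eqref{eq:split}, and call the second coordinate $y$. Under both laws $G^\perp$ has the same distribution and is independent of $(x,y)$. The log-likelihood ratio of $\mathsf F_\theta$ to $\mathsf B_\theta$ is therefore
\[
-\tfrac12\{x^2+(y-\vartheta x)^2\}+\tfrac12\{y^2+(x-\vartheta y)^2\}=\tfrac12\vartheta^2(y^2-x^2).
\]
Its mean under $\mathsf F_\theta$ is $\vartheta^4/2$. Add these divergences over $j$ and apply Pinsker's inequality.
\end{proof}

\begin{lemma}\label{lem:sphere}
Let $U$ consist of the first $k\ge1$ coordinates of a uniform point on the unit sphere of $\R^q$, where $q-k>4$. For $\varrho,\varrho_0>0$,
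\[
\TV\bigl(\Ll(\varrho U),\Ll(\varrho_0U)\bigr)\le\Bigl(\frac{kq}{q-k-4}\Bigr)^{1/2}\,\bigl|\log(\varrho^2/\varrho_0^2)\bigr| .
\]
\end{lemma}

\begin{proof}
The direction of $U$ is independent of $\Upsilon=\norm U^2\sim\mathrm{Beta}(\alpha,\beta)$, where $\alpha=k/2$ and $\beta=(q-k)/2>2$. So the distance equals that between the density $p(z)\propto e^{\alpha z}(1-e^z)^{\beta-1}\mathbf 1_{z<0}$ of $\log\Upsilon$ and its translate by $\log(\varrho^2/\varrho_0^2)$. It is at most $\frac12|\log(\varrho^2/\varrho_0^2)|\int|p'|$. The score $\alpha-(\beta-1)\Upsilon/(1-\Upsilon)$ has mean zero and variance
\[
\frac{\alpha(\alpha+\beta-1)}{\beta-2}=\frac{k(q-2)}{2(q-k-4)}.
\]
By the Cauchy--Schwarz inequality, this variance bounds $(\int|p'|)^2$.
\end{proof}

\begin{lemma}\label{lem:chevet}
Let $(U_j)$ and $(V_j)$ be independent finite sequences of independent copies of centred continuous Gaussian processes $U$ and $V$, and let $\sum a_j^2\le1$. Write $(U\otimes V)(t,u)=U(t)V(u)$. For an absolute constant $C$,
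\begin{align*}
\E\Bigl\|\sum_ja_jU_j\otimes V_j\Bigr\|_\infty&\le C\bigl(\E\norm U_\infty^2\,\E\norm V_\infty^2\bigr)^{1/2},\\
\E\Bigl\|\sum_ja_j\bigl(V_j\otimes V_j-\E\,V\otimes V\bigr)\Bigr\|_\infty&\le C\,\E\norm V_\infty^2 .
\end{align*}
\end{lemma}

\begin{proof}
Chevet's inequality \citep[Theorem~8.7.1]{vershynin} states that, for a matrix $\bm g$ of independent standard normal entries and bounded sets $\mathcal S$, $\mathcal T$,
\[
\E\sup_{x\in\mathcal S,\,y\in\mathcal T}x^\top\bm g\,y\le C\{\operatorname{rad}(\mathcal S)\,\mathrm w(\mathcal T)+\operatorname{rad}(\mathcal T)\,\mathrm w(\mathcal S)\}.
\]
Here $\operatorname{rad}$ is the largest norm of an element and $\mathrm w$ is the Gaussian width.

By monotone convergence we may restrict $t$ and $u$ to a finite set. Write $V_j(u)=(\bm g\,\varphi(u))_j$ for suitable vectors $\varphi(u)$. Conditionally on $(U_j)$, take $\mathcal S=\{\pm(a_jU_j(t))_j\}$ and $\mathcal T=\{\pm\varphi(u)\}$. Both $\operatorname{rad}(\mathcal T)$ and $\mathrm w(\mathcal T)$ are at most $(\E\norm V_\infty^2)^{1/2}$. Moreover $\E\operatorname{rad}(\mathcal S)^2\le\E\norm U_\infty^2$. With independent standard normal $g_j$,
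\[
\E\,\mathrm w(\mathcal S)\le\E\Bigl\|\sum_ja_jg_jU_j\Bigr\|_\infty=\E\Bigl(\sum_ja_j^2g_j^2\Bigr)^{1/2}\,\E\norm U_\infty\le\E\norm U_\infty .
\]
This proves the first bound.

For the second, Jensen's inequality allows us to replace $\E\,V\otimes V$ by $V_j'\otimes V_j'$, with independent copies $V_j'$. The processes $V_j^\pm=(V_j\pm V_j')/\sqrt2$ are independent copies of $V$, and
\[
V_j\otimes V_j-V_j'\otimes V_j'=V_j^+\otimes V_j^-+V_j^-\otimes V_j^+ .
\]
Apply the first bound to each term.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:R} (The spatial covariance is observable)}

\begin{proof}
In this proof constants depend on $\Gamma$. A Taylor expansion of $H$ gives, uniformly in $t$,
\begin{equation}\label{eq:incr}
\E\{G(t+h)-G(t)\}^2=-2\,\partial_3H(t,t,0)\,h^\kappa+O(h^2+h^{1+\kappa}+h^{2\kappa}).
\end{equation}
Off the diagonal, the chain rule gives $|\partial_t\partial_u\Gamma(t,u)|\le C|t-u|^{\kappa-2}$.

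Let $\mathsf C_p$ be the covariance matrix of the $p$ increments of $G$. By \eqref{eq:incr}, $\tr\mathsf C_p\asymp p^{1-\kappa}$ for large $p$. Also
\[
|\mathsf C_p(l,l')|\le Cp^{-\kappa}(1+|l-l'|)^{\kappa-2},
\]
by the Cauchy--Schwarz inequality if $|l-l'|\le1$ and by integrating the mixed derivative otherwise. Since $\kappa<2$,
\[
\frac{\tr\mathsf C_p^2}{(\tr\mathsf C_p)^2}\le\frac Cp\sum_{l=1}^pl^{2\kappa-4}=O(p^{-\beta})\qquad\text{for some }\beta>0 .
\]
The $(i,j)$ entry of $\sum_lD_lD_l^\top$ has mean $R_{ij}\tr\mathsf C_p$ and variance $(R_{ii}R_{jj}+R_{ij}^2)\tr\mathsf C_p^2$. By Chebyshev's inequality and the Borel--Cantelli lemma, $\sum_lD_lD_l^\top/\tr\mathsf C_p\to R$ almost surely along powers of two. Its trace tends to $N$, and the claim follows.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:pilot} (Rate of the preliminary estimator)}

\begin{proof}
Fix $k\ge1$. Let $U$ be the conditional expectation of $G$ given $G(1/k),\dots,G(1)$, and let $V=G-U$. Then $V$ is independent of these grid values. Also $U=\sum_{l\le k'}g_l\phi_l$ with $k'\le k$, a standard normal vector $g\in\R^{k'}$ and continuous functions $\phi_l$. Jensen's inequality gives $\E\norm U_\infty^2\le\omega_0^2$ and $\E\norm V_\infty^2\le\omega_0^2$.

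Let $[t]$ be a grid point within $1/k$ of $t$. Then $G(t)-G([t])$ is the sum of $V(t)$ and the centred process $U(t)-G([t])$, which is independent of $V$. Jensen's inequality again gives $\E\norm V_\infty^2\le\omega_k^2$. Write $U_j$, $V_j$ and $g_j$ for the objects attached to $G_j$.

Put $\theta=\widehat\mu-\mu$, which has total variation at most $2M$, and $\vartheta=\norm\theta_\Gamma$. The inequality $\Lambda(\widehat\mu)\le\Lambda(\mu)+1/S_0$ reads
\begin{equation}\label{eq:basic}
\sum_ja_j\theta(G_j)^2\le2\sum_jb_j\theta(G_j)+1/S_0 .
\end{equation}
The vector $z=(\theta(\phi_l))_l$ satisfies $\norm z\le\vartheta$, and $\theta(G_j)=z^\top g_j+\theta(V_j)$. Define
\begin{gather*}
L_1=\Bigl\|\sum_jb_jg_j\Bigr\|,\qquad L_2=\Bigl\|\sum_jb_jV_j\Bigr\|_\infty,\qquad L_3=\Bigl\|\sum_ja_j(g_jg_j^\top-I)\Bigr\|_{\rm F},\\
L_4=\Bigl\|\sum_ja_j\bigl(2U_j\otimes V_j+V_j\otimes V_j-\E\,V\otimes V\bigr)\Bigr\|_\infty ,
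\end{gather*}
where $\norm{\cdot}_{\rm F}$ is the Frobenius norm. For every outcome,
\[
\sum_jb_j\theta(G_j)\le L_1\vartheta+2ML_2,\qquad\sum_ja_j\theta(G_j)^2\ge(S_0-L_3)\vartheta^2-4M^2L_4 .
\]
Since $b$ is independent of the curves, $\E L_1^2\le k$ and $\E L_2\le\omega_k$. Further, $\E L_3^2\le k(k+1)$, and $\E L_4\le C\omega_0\omega_k$ by Lemma~\ref{lem:chevet}.

The event $L_3>S_0/2$ has probability at most $3k/S_0$. On its complement, \eqref{eq:basic} and $2L_1\vartheta\le S_0\vartheta^2/4+4L_1^2/S_0$ give
\[
S_0\vartheta^2/4\le(4L_1^2+1)/S_0+4ML_2+4M^2L_4 .
\]
Hence $\E\min\{1,S_0\vartheta^2\}\le C\{k/S_0+M\omega_k+M^2\omega_0\omega_k\}$. Minimize over $k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:forward} (Reduction to an independent sample)}

\begin{proof}
Since each $a_j\le1$ and $3\le\gamma\sqrt n$, we have $S\ge(1-\gamma)\sqrt n-3\ge(1-2\gamma)\sqrt n$. The Cauchy--Schwarz inequality gives $q\ge S^2$. Together with $m\le(1-10\gamma)n$, this yields
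\begin{equation}\label{eq:sizes}
q\ge(1-4\gamma)n,\qquad 2\le m\le(1-6\gamma)q,\qquad q-(m-1)-4\ge3\gamma q .
\end{equation}
In particular the construction is well defined.

Condition on $e$ and on $(G_j)_{j\in J_0}$. Then $b$ and $\widehat\mu$ are fixed, with $\norm b\le1$, and the remaining curves are still independent copies of $G$. Put $\theta=\mu-\widehat\mu$ and $\vartheta=\norm\theta_\Gamma$. We show that, conditionally,
\begin{equation}\label{eq:goal}
\TV\Bigl(\Ll\bigl((X_i^*,Z_i)_{i\le m}\bigr),\ \mathsf B_\theta^{\otimes m}\Bigr)\le C\bigl(n^{-1/2}+\sqrt n\,\vartheta^2\bigr).
\end{equation}

\emph{Step 1: reduction to one coordinate.} For $j>j_0$ write $G_j=x_j\phi+G_j^\perp$ as in \eqref{eq:split}. The residuals are $w_j=\vartheta a_jx_j+b_j$, so they do not involve the $G_j^\perp$. The curves $X^*$ are obtained from $(G_j)_{j>j_0}$ by a matrix that is a function of $(x_j)$ and the auxiliary random variables. This matrix has orthonormal rows, because it is $O$ times the matrix with rows $(\sqrt{1-c^2},\,cv^\top)$ and $(0,v_l^\top)$, $2\le l\le m$. Consequently
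\[
X_i^*=(O\bm t)_i\,\phi+X_i^{*\perp},
\]
where the $X_i^{*\perp}$ are independent copies of $G^\perp$, independent of $(\bm t,Z)$. With $\bar x=(x_{j_0+2},\dots,x_K)^\top$, the vector $\bm t$ is
\[
t_1=c\,v^\top\bar x+\sqrt{1-c^2}\,x_{j_0+1},\qquad t_l=v_l^\top\bar x\quad(2\le l\le m).
\]
The law $\mathsf B_\theta^{\otimes m}$ has the same structure and the same marginal for $Z$, with $O\bm t\mid Z\sim\Nn(\vartheta Z,I_m)$. Equivalently, under that law,
\begin{equation}\label{eq:target}
\bm t\mid Z\sim\Nn\bigl((\vartheta\norm Z,0,\dots,0)^\top,\ I_m\bigr).
\end{equation}
It remains to compare the actual law of $\bm t$ given $Z$ with \eqref{eq:target}.

As $\sqrt m\le(1-5\gamma)\sqrt n$, Gaussian concentration gives $\norm Z\le(1-4\gamma)\sqrt n$ except with probability $e^{-\gamma^2n/2}$. Fix such a $Z$. Then
\[
\frac{\bar\sigma\norm Z}S\le\frac{(1+\gamma)(1-4\gamma)}{1-2\gamma}\le1-\gamma ,
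\]
so that $c=\bar\sigma\norm Z/S$ and $1-c^2\ge\gamma$.

\emph{Step 2: both laws as mixtures.} Put $\varrho^2=\norm{\bar x}^2-(v^\top\bar x)^2$, and let $U$ be as in Lemma~\ref{lem:sphere} with $k=m-1$. The vector $v$ is a function of $\bar x$, and the $v_l$ are uniform in the $q$-dimensional space $v^\perp$. Hence
\begin{equation}\label{eq:actual}
\Ll(\bm t\mid\bar x,Z)=\Nn\bigl(c\,v^\top\bar x,\ 1-c^2\bigr)\otimes\Ll(\varrho U).
\end{equation}
Write $b_J=(b_j)_{j\in J}$, and introduce the nonrandom unit vector $v_0=\bar\sigma^{-1}(\sqrt{\bar\sigma^2-\norm{b_J}^2},\,b_J)$. Put
\[
\zeta=v_0^\top\bar x,\qquad\varrho_0^2=\norm{\bar x}^2-\zeta^2,\qquad\beta=\vartheta S/\bar\sigma .
\]
Then $\zeta\sim\Nn(0,1)$ and $\varrho_0^2\sim\chi^2_q$ are independent, and $c\beta=\vartheta\norm Z$. Therefore the average over $\bar x$ of
\begin{equation}\label{eq:ideal}
\Nn\bigl(c(\zeta+\beta),\ 1-c^2\bigr)\otimes\Ll(\varrho_0U)
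\end{equation}
is exactly \eqref{eq:target}. By convexity, it suffices to bound the expected distance between \eqref{eq:actual} and \eqref{eq:ideal}. This is at most the sum of the expected distances between their factors.

\emph{Step 3: the first factor.} Let $\Xi^2=\sum_{j\in J}a_j^2x_j^2$, so that $\E\,\Xi^2\le1$ and $\norm{w-b_J}=\vartheta\Xi$. The event $\mathcal G=\{\vartheta\Xi\le\gamma\}$ fails with probability at most $\vartheta^2/\gamma^2$. On $\mathcal G$ we have $\norm w\le\bar\sigma$, and $D:=v^\top\bar x-\zeta-\beta$ satisfies
\[
\bar\sigma D=\vartheta\sum_{j\in J}a_j(x_j^2-1)+\Bigl(\sqrt{\bar\sigma^2-\norm w^2}-\sqrt{\bar\sigma^2-\norm{b_J}^2}\Bigr)x_{j_0+2}.
\]
The first term has variance at most $2\vartheta^2$. Since $\bar\sigma^2-\norm{b_J}^2\ge2\gamma$, the difference of square roots is bounded in absolute value by
\[
\frac{\bigl|\norm w^2-\norm{b_J}^2\bigr|}{\sqrt{2\gamma}}\le\frac{2\bar\sigma\vartheta\Xi}{\sqrt{2\gamma}} .
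\]
As $x_{j_0+2}$ is independent of $\Xi$, we get $\E[D^2\mathbf 1_{\mathcal G}]\le C\vartheta^2$. The first factors of \eqref{eq:actual} and \eqref{eq:ideal} are at distance at most $|D|/\sqrt\gamma$. On $\mathcal G$ they thus contribute at most $C\vartheta$.

\emph{Step 4: the second factor.} We have $\varrho_0^2-\varrho^2=(\zeta+\beta+D)^2-\zeta^2$ and $\beta^2\le n\vartheta^2$. Hence
\[
\E\bigl[|\varrho^2-\varrho_0^2|\,\mathbf 1_{\mathcal G}\bigr]\le C(1+n\vartheta^2).
\]
By Lemma~\ref{lem:sphere} and \eqref{eq:sizes}, the second factors are at distance at most
\[
\min\bigl\{1,\ C\sqrt m\,|\log(\varrho^2/\varrho_0^2)|\bigr\}\le C\sqrt m\,\frac{|\varrho^2-\varrho_0^2|}{\varrho_0^2}.
\]
Here we used $|\log(1+z)|\le2|z|$ when $|z|\le1/2$, and the bound $1$ otherwise. By Chebyshev's inequality, $\varrho_0^2\ge q/2$ except with probability $8/q$. Since $m\le n\le2q$, the second factors contribute at most $C(1+n\vartheta^2)/\sqrt n$ on $\mathcal G$.

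Adding these contributions and the probabilities of the exceptional events, and using $2\vartheta\le n^{-1/2}+\sqrt n\,\vartheta^2$, proves \eqref{eq:goal}.

\emph{Step 5: conclusion.} By Lemma~\ref{lem:reverse}, \eqref{eq:goal} also holds with $\mathsf F_\theta$ in place of $\mathsf B_\theta$. The map $(x,z)\mapsto(x,z+\widehat\mu(x))$ sends $(X_i^*,Z_i)$ to $(X_i^*,Y_i^*)$. It sends $\mathsf F_\theta$ to $Q^1_{\mu,1}$, which does not depend on the conditioning variables. Averaging over these variables,
\[
\TV\Bigl(\Ll\bigl((X_i^*,Y_i^*)_{i\le m}\bigr),\ Q^m_{\mu,1}\Bigr)\le Cn^{-1/2}+C\,\E\min\{1,\sqrt n\,\vartheta^2\}\le C\Delta_n(M).
\]
The last inequality follows from Lemma~\ref{lem:pilot} and $S_0\ge\gamma\sqrt n$. The final assertion of the theorem follows from Lemma~\ref{lem:R}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:converse} (Least favourable disturbance)}

\begin{proof}
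Let $\Pi_s^0$ be the Gaussian law that defines $\Pi_s$, before conditioning. Under $\Pi_s^0$ we have $e=\sqrt N\sum_jb_ju_j$, where the $b_j\sim\Nn(0,\varsigma_j^2)$ are independent and $\varsigma_j^2=s^2a_j/\sqrt n$. By \eqref{eq:canon}, $\norm b^2$ has mean $s^2$ and variance $2s^4/n$. The Markov and Chebyshev inequalities give
\begin{equation}\label{eq:trunc}
\TV(\Pi_s,\Pi_s^0)=\Pp(\norm b>1)\le\min\Bigl\{s^2,\ \frac2{n(1-s^2)^2}\Bigr\}.
\end{equation}
Under $P_{\mu,\Pi_s^0}$ the data are $X=\sum_j\sqrt{\rho_j}\,u_jG_j$ and $Y=\sqrt N\sum_jy_ju_j$. The pairs $(G_j,y_j/\varsigma_j)$ are independent with laws $\mathsf F_{c_j\mu}$, where $c_j=a_j/\varsigma_j$. Since $c_j^2=a_j\sqrt n/s^2$,
\begin{equation}\label{eq:moments}
\sum_jc_j^2=n/s^2,\qquad\sum_jc_j^4=n/s^4 .
\end{equation}

\emph{Part (ii).} Take $s=1/4$. By \eqref{eq:moments}, the Kullback--Leibler divergence between $P_{\mu,\Pi_s^0}$ and $P_{\mu',\Pi_s^0}$ is $8n\norm{\mu-\mu'}_\Gamma^2$. Apply Pinsker's inequality, and then \eqref{eq:trunc} to each of the two laws.

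\emph{Part (i).} Take $s=1-\gamma$. By \eqref{eq:trunc}, it suffices to approximate the law of $(G_j,y_j)_{j\le K}$ under $P_{\mu,\Pi_s^0}$.

Use $m_0=\lceil\gamma n\rceil$ of the given pairs to compute $\widehat\mu$ from \eqref{eq:crit}, with all weights equal to $m_0^{-1/2}$ and the responses divided by $\sqrt{m_0}$. Put $\theta=\mu-\widehat\mu$ and $\vartheta=\norm\theta_\Gamma$. Lemma~\ref{lem:pilot} gives $\E\min\{1,\sqrt n\,\vartheta^2\}\le C\Delta_n(M)$.

Condition on $\widehat\mu$. There remain $m_1$ pairs $(X_i',Y_i')$, where $(1+8\gamma)n\le m_1\le2n$. With $w_i=Y_i'-\widehat\mu(X_i')$, the pairs $(X_i',w_i)$ have law $\mathsf F_\theta^{\otimes m_1}$. Draw $Z\sim\Nn(0,I_K)$, and put $z=(c_jZ_j)_{j\le K}$ and $c=\min\{1,\norm z/\norm w\}$. With $K$ of the extra curves, $G_1',\dots,G_K'$, define
\[
T_1=c\sum_i\frac{w_i}{\norm w}X_i'+\sqrt{1-c^2}\,G_1',\qquad T_l=G_l'\quad(2\le l\le K).
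\]
Let $O=O(Z)$ be orthogonal with first column $z/\norm z$. The output is
\[
G_j^*=\sum_lO_{jl}T_l,\qquad y_j^*=\varsigma_jZ_j+a_j\widehat\mu(G_j^*).
\]

By Lemma~\ref{lem:reverse}, at a cost of $C\sqrt n\,\vartheta^2$ we may suppose that the pairs $(X_i',w_i)$ have law $\mathsf B_\theta^{\otimes m_1}$. Then $w\sim\Nn(0,I_{m_1})$. By \eqref{eq:moments} and $s^{-2}\le1+3\gamma$, the variable $\norm w^2-\norm z^2$ has mean at least $5\gamma n$ and variance at most $Cn$. So $\norm z\le\norm w$ except with probability $C/n$.

Given $(w,Z)$ in this event, $T_1-\norm z\,\Gamma\theta,T_2,\dots,T_K$ are independent copies of $G$. After rotation by $O$, so are the curves $G_j^*-c_jZ_j\Gamma\theta$. Hence the law of $(G_j^*,Z_j)_{j\le K}$ is within $C/n$ of $\bigotimes_j\mathsf B_{c_j\theta}$. By Lemma~\ref{lem:reverse} and \eqref{eq:moments}, this product is within $C\sqrt n\,\vartheta^2$ of $\bigotimes_j\mathsf F_{c_j\theta}$.

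Under the last law, the $G_j^*$ are independent copies of $G$, and $Z_j=c_j\theta(G_j^*)+g_j$ with independent standard normal $g_j$. Then $y_j^*=a_j\mu(G_j^*)+\varsigma_jg_j$, which is the required law. The total conditional error is at most $C(1/n+\sqrt n\,\vartheta^2)$, and at most $1$. Average over $\widehat\mu$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:minimax}}

\begin{proof}
(i) For the upper bound, compose a procedure for the independent model with the transformation of Theorem~\ref{thm:forward}. For the lower bound, compose a procedure for the spatial model with that of Theorem~\ref{thm:converse}(i), simulating the extra curves. In each case the risk changes by at most the total variation error.

(ii) Suppose such a transformation exists. Composing it with Theorem~\ref{thm:converse}(i), applied with $\eps/2$, converts $\lceil(1+\eps/2)n\rceil$ independent pairs into $\lceil(1+\eps)n\rceil$ pairs with vanishing error. Take $\norm{\theta_0}_\Gamma=1$ and $\mu_n=\sigma\theta_0/\sqrt n$, which lies in $\Mm_M$ for large $n$. If $m/n\to x$, conditioning on the curves gives
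\[
\TV(Q^m_{0,\sigma},Q^m_{\mu_n,\sigma})=\E\Bigl[2\Phi\Bigl(\tfrac12\sqrt{\chi^2_m/n}\Bigr)-1\Bigr]\longrightarrow2\Phi(\sqrt x/2)-1,
\]
where $\Phi$ is the standard normal distribution function. The limit is strictly increasing in $x$. A randomized transformation cannot increase total variation distance, so this is a contradiction.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:impact}}

\begin{proof}
(i) We use Theorem~4 of \citet{kps}, which reads as follows in our notation. Let the data have law $Q^m_{\mu,\sigma}$, with $\Gamma$ as in Assumption~\ref{as:rough} and $\mu$ as in (i). Run their algorithm on an equidistant grid with at least a constant times $m^{1/\kappa}$ points. Let the step $h$ satisfy $mh^\kappa/|\log h|\to\infty$, $m^{\kappa-1}h^\kappa\to0$ and $h^2=O(1/m)$. Let the cut-off be $c_1\{\Var(Y)\log(1/h)/m\}^{1/2}$ with $c_1>\sqrt2$. Then $\Pp(\widehat A=A)\to1$, and each retained point is within $O_p(m^{-1/\kappa})$ of an impact.

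The step and grid of Section~\ref{sec:test} meet these conditions for every $\kappa\in(0,2)$. The ranked list of peaks does not depend on the cut-off, and $\widehat A$ is monotone in it. With probability tending to one, our cut-off lies between those with $c_1=3/2$ and $c_1=3$. The conclusions therefore hold for our procedure under $Q^m_{\mu,\sigma}$. Theorem~\ref{thm:forward} transfers them uniformly in $\Pi$, and $m\asymp n$.

(ii) Along a subsequence on which $n$ is bounded, apply Theorem~\ref{thm:converse}(ii) with $\mu=0$ and $\mu'=\eta\delta_\tau$. For a small fixed $\eta\ne0$ the distance is at most $1/4$. The two error probabilities of any test then add up to at least $3/4$.

(iii) By \eqref{eq:incr}, $\norm{\eta_1\delta_\tau-\eta_1\delta_{\tau'}}_\Gamma^2\le C\eta_1^2|\tau-\tau'|^\kappa$. For $\tau'=\tau+2c_0n^{-1/\kappa}$ with $c_0$ small, Theorem~\ref{thm:converse}(ii) bounds the distance between the two laws by $1/4$. An estimator cannot be at distance less than $c_0n^{-1/\kappa}$ from both points. The two probabilities in the statement therefore add up to at least $3/4$.
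\end{proof}

\subsection{Proof of Proposition~\ref{prop:adapt}}

\begin{proof}
Fix $l$ and use the coordinates \eqref{eq:canon} of $(W_lX,W_lY)$. The disturbance $b^{(l)}$ in these coordinates has norm at most $\sigma_l$. Let $\widetilde\mu$ minimize \eqref{eq:crit}, summed over all coordinates, up to $n_l^{-1/2}$. Put
\[
\widehat s_l^{\,2}=\sum_j\{y_j-a_j\widetilde\mu(G_j)\}^2 .
\]
Apply Lemma~\ref{lem:pilot} conditionally on $e$. Since $\sigma_l=O_p(1)$, it gives $\norm{\widetilde\mu-\mu}_\Gamma=o_p(n_l^{-1/4})$. Let $k$ attain the minimum in $\Delta_{n_l}(M)$, so that $k=o(\sqrt{n_l})$ and $M\omega_k\to0$. In the notation of the proof of Lemma~\ref{lem:pilot},
\[
\bigl|\widehat s_l-\norm{b^{(l)}}\bigr|\le\norm{\widetilde\mu-\mu}_\Gamma\Bigl(\sum_ja_j^2\norm{g_j}^2\Bigr)^{1/2}+2M\Bigl(\sum_ja_j^2\norm{V_j}_\infty^2\Bigr)^{1/2}=o_p(1),
\]
because the two sums have means at most $k$ and $\omega_k^2$.

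Draw an independent $\upsilon$ uniformly on $[0,1]$, and define the random rounding
\[
\langle x\rangle=\eps\bigl(\lceil x/\eps-\upsilon\rceil+\upsilon+1\bigr)\in[x+\eps,\ x+2\eps].
\]
It satisfies $\Pp(\langle x\rangle\ne\langle x'\rangle)\le|x-x'|/\eps$. So, with probability tending to one, $\langle\widehat s_l\rangle=\langle\norm{b^{(l)}}\rangle$ for all $l$. Let $\widehat l$ be the first maximizer of $n_l/\langle\widehat s_l\rangle^2$, and let $\widehat\sigma=\langle\widehat s_{\widehat l}\rangle$. Define $(l_*,\sigma_*)$ in the same way from the $\norm{b^{(l)}}$. This pair is a function of $(e,\upsilon)$, and it satisfies the stated inequality.

The outputs based on $(\widehat l,\widehat\sigma)$ and on $(l_*,\sigma_*)$ can be coupled so that they coincide whenever the two pairs do. Given $(e,\upsilon)$, the proof of Theorem~\ref{thm:forward} applies to the second output, since it uses only $\norm{b^{(l_*)}}\le\sigma_*$. As $\sigma_*\ge\eps$, its error is at most $C_\eps\max_l\Delta_{n_l}(M/\eps)\to0$.
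\end{proof}

\subsection{Proof of Proposition~\ref{prop:nonsep}}

\begin{proof}
Condition on $(\Sigma,e)$. By the stochastic Fubini theorem, $Y=e+V$ with $V=\int_0^1\mu([u,1])\Sigma(u)^{1/2}dB(u)$, and $\E\norm V^2\le NM^2$. Also $\widehat\psi_l=Y^\top Z$, where
\[
Z=k\int_{I_l}\frac{dB(u)}{\tr\Sigma(u)^{1/2}}\sim\Nn(0,\varsigma^2I_N),\qquad\varsigma^2\le\frac k{Nn_-}.
\]
The It\^o isometry gives $\E\,V^\top Z=\psi_l$. The matrix $\mathsf C=\E\,VZ^\top$ satisfies $\mathsf C\mathsf C^\top\preceq\varsigma^2\Cov(V)$. By Isserlis' formula,
\[
\Var(\widehat\psi_l)=\varsigma^2\norm e^2+\varsigma^2\,\E\norm V^2+\tr\mathsf C^2\le k(\sigma^2+2M^2)/n_- .
\]
By hypercontractivity, a polynomial of degree two in Gaussian variables deviates from its mean by more than $Cx$ standard deviations with probability at most $2e^{-x}$. A union bound over $l$ gives the first claim.

Under $H_0$ we have $|\psi_{l+1}-\psi_{l-1}|\le2L/k$, which gives the level. Under a fixed alternative and for large $k$, the cell $I_l$ containing $\tau_1$ satisfies $|\psi_{l+1}-\psi_{l-1}|\ge|\eta_1|-2L/k$. The threshold and the variances tend to zero, which gives consistency.
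\end{proof}

\subsection{Proof of Proposition~\ref{prop:designs}}

\begin{proof}
(i) Let $\mathsf T$ be the positive semidefinite matrix with entries $\int e^{\ii\langle\lambda,\bm i-\bm j\rangle}\sqrt f\,d\lambda$. For $x\in\mathbb C^N$ put $\widehat x(\lambda)=\sum_{\bm j}x_{\bm j}e^{-\ii\langle\lambda,\bm j\rangle}$. The entries of $\mathsf Tx$ are Fourier coefficients of $\sqrt f\,\widehat x$. Bessel's inequality gives
\[
\norm{\mathsf Tx}^2\le\int f|\widehat x|^2d\lambda\le x^*Rx .
\]
Thus $\mathsf T^2\preceq R$, and $\tr R^{1/2}\ge\tr\mathsf T=N\int\sqrt f\,d\lambda$. This is the lower bound.

The unit vectors $x_\lambda=N^{-1/2}(e^{\ii\langle\lambda,\bm j\rangle})_{\bm j}$ satisfy $\int x_\lambda x_\lambda^*\,d\lambda=I_N/N$. Moreover $x_\lambda^*Rx_\lambda=(\mathcal K*F)(\lambda)$, where $\mathcal K$ is the Fej\'er kernel of the rectangle. With $F_s$ the singular part of $F$,
\[
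\frac{\tr R^{1/2}}N=\int x_\lambda^*R^{1/2}x_\lambda\,d\lambda\le\int\sqrt{\mathcal K*F}\,d\lambda\le\int\sqrt{\mathcal K*f}\,d\lambda+\int\sqrt{\mathcal K*F_s}\,d\lambda .
\]
The first integral tends to $\int\sqrt f\,d\lambda$, because $\mathcal K*f\to f$ in $L^1$.

For the second, fix $\beta>0$. Choose a compact null set outside which $F_s$ has mass at most $\beta$, and an open neighbourhood $\mathcal O$ of it with measure at most $\beta$. Since $\mathcal K$ is an approximate identity, $\int_{\mathcal O^c}\mathcal K*F_s\,d\lambda\le\beta+o(1)$. The Cauchy--Schwarz inequality on $\mathcal O$ and on $\mathcal O^c$ bounds the second integral by $2\sqrt\beta+o(1)$. So it tends to zero.

(ii) Put $h=1/(k+1)$. The matrix $R$ has the form in (i), with $dF=f_h\,d\lambda$ and the aliased density
\[
f_h(\lambda)\asymp h^{-d}\sum_{\bm l\in\mathbb Z^d}\bigl(1+\norm{\lambda+2\pi\bm l}/h\bigr)^{-2\nu-d}\asymp h^{-d}\bigl(1+\norm\lambda/h\bigr)^{-2\nu-d}.
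\]
By the lower bound in (i),
\[
\sqrt n\ge\sqrt N\int\sqrt{f_h}\,d\lambda\asymp\mathcal J_h:=\int_{[-\pi/h,\pi/h]^d}(1+\norm x)^{-\nu-d/2}\,dx .
\]

For the upper bound, write $R=\mathcal A\mathcal A^*$, where $\mathcal A:L^2(F)\to\mathbb C^N$ has kernel $e^{\ii\langle\lambda,\bm j\rangle}$. Then $\tr R^{1/2}$ is the nuclear norm of $\mathcal A$. Partition the torus into cubes $I$ of side $\pi h$ with centres $\lambda_I$. For $\lambda\in I$,
\[
e^{\ii\langle\lambda,\bm j\rangle}=e^{\ii\langle\lambda_I,\bm j\rangle}\sum_{\alpha\in\mathbb N_0^d}\frac{\ii^{|\alpha|}}{\alpha!}\,(h\bm j)^\alpha\Bigl(\frac{\lambda-\lambda_I}h\Bigr)^\alpha .
\]
Each term, restricted to $I$, is the kernel of an operator of rank at most one with norm at most $\pi^{|\alpha|}\sqrt{NF(I)}/\alpha!$. The triangle inequality gives $\sqrt n\le e^{d\pi}\sum_I\sqrt{F(I)}$. Since $f_h$ varies by a bounded factor on each cube,
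\[
\sum_I\sqrt{F(I)}\asymp h^{-d/2}\int\sqrt{f_h}\,d\lambda\asymp\mathcal J_h .
\]
Thus $n\asymp\mathcal J_h^2$. Finally, $\mathcal J_h$ is of order $h^{\nu-d/2}$, $\log(1/h)$ or $1$ according as $\nu<d/2$, $\nu=d/2$ or $\nu>d/2$, and $N\asymp h^{-d}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Alegr\'ia et al.(2026)]{alegria}
Alegr\'ia, A., G\'omez, J., Mateu, J., and Vallejos, R. (2026). Effective sample size for functional spatial data. arXiv:2601.20812.

\bibitem[Barrios et al.(2012)]{barrios}
Barrios, T., Diamond, R., Imbens, G. W., and Koles\'ar, M. (2012). Clustering, spatial correlations, and randomization inference. \emph{Journal of the American Statistical Association}, 107, 578--591.

\bibitem[Baxter(1956)]{baxter}
Baxter, G. (1956). A strong limit theorem for Gaussian processes. \emph{Proceedings of the American Mathematical Society}, 7, 522--527.

\bibitem[Bouka et al.(2023)]{bouka23}
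Bouka, S., Dabo-Niang, S., and Nkiet, G. M. (2023). On estimation and prediction in spatial functional linear regression model. \emph{Lithuanian Mathematical Journal}, 63, 13--30.

\bibitem[Bouka et al.(2024)]{bouka24}
Bouka, S., Pambo-Bello, K., and Nkiet, G. M. (2024). On estimation and prediction in a spatial semi-functional linear regression model with derivatives. \emph{Mathematical Methods of Statistics}, 33, 310--326.

\bibitem[Bouka et al.(2026)]{source}
Bouka, S., Nkou, E. D. D., Mbina Mbina, A., and Nkiet, G. M. (2026). Testing for point-impact effects in a spatial semi-functional linear regression model. arXiv:2609.30161.

\bibitem[Brennan and Bresler(2020)]{brennan}
Brennan, M. and Bresler, G. (2020). Reducibility and statistical-computational gaps from secret leakage. \emph{Proceedings of the 33rd Conference on Learning Theory}, PMLR 125.

\bibitem[Clifford et al.(1989)]{clifford}
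Clifford, P., Richardson, S., and H\'emon, D. (1989). Assessing the significance of the correlation between two spatial processes. \emph{Biometrics}, 45, 123--134.

\bibitem[Datta and Stein(2025)]{datta}
Datta, A. and Stein, M. L. (2025). Infill consistent estimability of the regression slope between Gaussian random fields under spatial confounding. arXiv:2506.09267.

\bibitem[Dette and Hu(2026)]{dettehu}
Dette, H. and Hu, Q. (2026). Mean estimation in spatial functional data. arXiv:2610.31949.

\bibitem[Dette and Kroll(2021)]{dettekroll}
Dette, H. and Kroll, M. (2021). Asymptotic equivalence for nonparametric regression with dependent errors: Gauss--Markov processes. arXiv:2104.09485.

\bibitem[Griffith(2005)]{griffith}
Griffith, D. A. (2005). Effective geographic sample size in the presence of spatial autocorrelation. \emph{Annals of the Association of American Geographers}, 95, 740--760.

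\bibitem[Kneip et al.(2016)]{kps}
Kneip, A., Po\ss, D., and Sarda, P. (2016). Functional linear regression with points of impact. \emph{The Annals of Statistics}, 44, 1--30.

\bibitem[Lapidoth(1996)]{lapidoth}
Lapidoth, A. (1996). Nearest neighbor decoding for additive non-Gaussian noise channels. \emph{IEEE Transactions on Information Theory}, 42, 1520--1529.

\bibitem[Li and Miklau(2013)]{limiklau}
Li, C. and Miklau, G. (2013). Optimal error of query sets under the differentially-private matrix mechanism. \emph{Proceedings of the 16th International Conference on Database Theory}.

\bibitem[McKeague and Sen(2010)]{mckeague}
McKeague, I. W. and Sen, B. (2010). Fractals with point impact in functional linear regression. \emph{The Annals of Statistics}, 38, 2559--2586.

\bibitem[Meister(2011)]{meister}
Meister, A. (2011). Asymptotic equivalence of functional linear regression and a white noise inverse problem. \emph{The Annals of Statistics}, 39, 1471--1495.

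\bibitem[Nussbaum(1996)]{nussbaum}
Nussbaum, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. \emph{The Annals of Statistics}, 24, 2399--2430.

\bibitem[Po\ss{} et al.(2020)]{poss}
Po\ss, D., Liebl, D., Kneip, A., Eisenbarth, H., Wager, T. D., and Feldman Barrett, L. (2020). Super-consistent estimation of points of impact in nonparametric regression with functional predictors. \emph{Journal of the Royal Statistical Society: Series B}, 82, 1115--1140.

\bibitem[Preinerstorfer and P\"otscher(2016)]{pp}
Preinerstorfer, D. and P\"otscher, B. M. (2016). On size and power of heteroskedasticity and autocorrelation robust tests. \emph{Econometric Theory}, 32, 261--358.

\bibitem[Ramsay and Silverman(2005)]{ramsay}
Ramsay, J. O. and Silverman, B. W. (2005). \emph{Functional Data Analysis}, 2nd ed. Springer, New York.

\bibitem[Schmidt-Hieber(2014)]{sh}
Schmidt-Hieber, J. (2014). Asymptotic equivalence for regression under fractional noise. \emph{The Annals of Statistics}, 42, 2557--2585.

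\bibitem[Shirvani et al.(2024)]{shirvani}
Shirvani, A., Khademnoe, O., and Hosseini-Nasab, M. (2024). Hypothesis testing for points of impact in functional linear regression. \emph{Computational and Applied Mathematics}, 43, 201.

\bibitem[Vallejos and Osorio(2014)]{vallejos}
Vallejos, R. and Osorio, F. (2014). Effective sample size of spatial process models. \emph{Spatial Statistics}, 9, 66--92.

\bibitem[Vershynin(2018)]{vershynin}
Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press, Cambridge.

\end{thebibliography}
\end{document}
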